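\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\F}{\mathcal F}
\newcommand{\innerp}[1]{\langle {#1} \rangle}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The lower bound of the PCM quantization error]{A short proof of the lower bound of the PCM quantization error for equidistributed frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{center}
\parbox{11cm}{{\it Abstract}\quad
Zhou and Xu gave a lower bound of order $\delta^{(d+1)/2}/\|x\|^{(d-1)/2}$ for the limiting PCM error of asymptotically equidistributed unit-norm tight frames in $\R^d$, $d>2$, when $\|x\|/\delta$ is large and its fractional part lies in a given interval. We show that their statement needs two corrections: a normalizing factor, and a shift of the interval when $d\equiv 0,3 \pmod 4$. We prove the corrected theorem by one application of Cauchy's theorem, which treats even and odd $d$ together and uses no Bessel functions or combinatorial identities. The proof gives the explicit threshold $\|x\|/\delta\ge d^2/4$, and it yields the uncorrected statement in every dimension in which that statement is true.}
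\end{center}
\begin{center}
\vspace{0.2cm}
\parbox{11cm}{{\it Key words and phrases}\quad Unit-norm tight frames; PCM quantization error; Cauchy's theorem}
\end{center}
\vspace{0.2cm}
\begin{center}
\parbox{11cm}{{\it AMS Subject Classification}\quad 42C15; 41A60; 42A16}
\end{center}

\section{Introduction}

A simple way to digitize a signal $x\in\R^d$ is to expand it in a redundant system and round each coefficient. Unit vectors $\F=\{e_j\}_{j=1}^N$ form a {\em unit-norm tight frame} if
$$
x=\frac dN\sum_{j=1}^N\innerp{x,e_j}e_j\qquad\text{for every }x\in\R^d .
$$
Pulse Code Modulation (PCM) with step $\delta>0$ rounds a coefficient $t$ to $Q_\delta(t):=\delta\lfloor t/\delta+1/2\rfloor$. Linear reconstruction from the rounded values has the error
$$
E_\delta(x,\F):=\Big\|x-\frac dN\sum_{j=1}^N Q_\delta(\innerp{x,e_j})e_j\Big\|,
$$
measured in the Euclidean norm.

The White Noise Hypothesis, which goes back to Bennett \cite{Benn48}, treats the rounding errors as independent uniform random variables and predicts the mean square error $d^2\delta^2/(12N)$. For a redundant frame the errors are not independent \cite{JiWaWa07}, and Wang and Xu \cite{WX} showed for $d=2$ that $E_\delta(x,\F)$ need not tend to $0$ as $N$ grows. In higher dimension they studied frames $\F_m$ that are {\em asymptotically equidistributed}. This means that
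$$
\frac1{\#\F_m}\sum_{e\in\F_m}f(e)\longrightarrow\int_{\MS^{d-1}}f\,d\nu\qquad(m\to\infty)
$$
for all piecewise continuous $f$, where $\nu$ is the uniform probability measure on the sphere.

\begin{theorem}[\cite{WX}]\label{th:upper}
There is a constant $C_d$ such that, for all asymptotically equidistributed unit-norm tight frames $\F_m$ in $\R^d$ and all $x\ne0$,
$$
\lim_{m\to\infty}E_\delta(x,\F_m)\le C_d\,\frac{\delta^{(d+1)/2}}{\|x\|^{(d-1)/2}}.
$$
\end{theorem}

Wang and Xu conjectured that this order is sharp. A matching lower bound for these frames is the main result of Zhou and Xu \cite[Theorem 1.2]{ZX}. This note gives a short proof of it, in the following corrected form. We write $\{t\}:=t-\lfloor t\rfloor$.

\begin{theorem}\label{th:main}
Let $\F_m$ be asymptotically equidistributed unit-norm tight frames in $\R^d$, $d>2$. Let $x\in\R^d$, $r:=\|x\|$, and suppose that $R:=r/\delta\ge d^2/4$. Put
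$$
I:=\frac{d}{\int_0^\pi(\sin\theta)^{d-2}\,d\theta},\qquad
\epsilon:=\begin{cases}\{R\},& d\equiv1,2\pmod 4,\\ \{R+\frac14\},& d\equiv0,3\pmod 4.\end{cases}
$$
\begin{enumerate}
\item[(i)] For $d=2n$ and $\epsilon\in[1/4,1/2]$,
$$
\lim_{m\to\infty}E_\delta(x,\F_m)\ \ge\ \frac{(n-1)!\binom{2n-2}{n-1}}{2^{2n-2}\pi^n}\,M_1I\;\frac{\delta^{(d+1)/2}}{r^{(d-1)/2}},
$$
where $M_1:=\frac45\abs{\cos(2\pi\epsilon-\frac34\pi)}-\frac54\sum_{k\ge2}k^{-n-1/2}>0$.
\item[(ii)] For $d=2n+1$ and $\epsilon\in[1/6,1/3]$,
$$
\lim_{m\to\infty}E_\delta(x,\F_m)\ \ge\ \frac{(n-1)!}{\pi^{n+1}}\,M_2I\;\frac{\delta^{(d+1)/2}}{r^{(d-1)/2}},
$$
where $M_2:=\frac78\abs{\cos(2\pi\epsilon-\frac12\pi)}-\frac87\sum_{k\ge2}k^{-n-1}>0$.
\end{enumerate}
\end{theorem}

In \cite{ZX} the threshold for $R$ is unspecified, and the statement differs from Theorem \ref{th:main} in two other places. It takes $\epsilon=\{R\}$ for all $d$, and in place of $I$ it has a factor that comes from an unnormalized measure on the sphere, namely (with each angle running over $[0,2\pi]$)
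$$
I_0:=d\prod_{j=1}^{d-3}\int_0^{2\pi}|\sin\theta|^j\,d\theta .
$$
In that form the theorem is false in general. The next result shows that both changes are needed, and that Theorem \ref{th:main} implies the printed statement in every dimension where the latter holds.

\begin{proposition}\label{pr:printed}
Let $d>2$ and let $\F_m$ be as in Theorem \ref{th:main}.
\begin{enumerate}
\item[(a)] Let $d\equiv0,3\pmod4$. For each integer $K\ge d^2/4$ there is a number $t$, in $[1/4,1/2]$ for even $d$ and in $[1/6,1/3]$ for odd $d$, such that $\lim_{m\to\infty}E_\delta(x,\F_m)=0$ when $R=K+t$.
\item[(b)] Let $d\equiv1,2\pmod4$. If $d\le62$, the bound with $I_0$ in place of $I$ fails for arbitrarily large $R$. If $d\ge65$, then $I_0<I$.
\end{enumerate}
\end{proposition}

We keep three ideas from the earlier papers: the passage to a one-dimensional integral \cite{WX}, the Fourier expansion of the rounding error \cite{ZX}, and the comparison of the first term of the resulting series with the rest \cite{ZX}. Most of the work in \cite{ZX} lies in evaluating the terms of that series. Each term is expanded in Bessel functions. The expansions are summed, separately for even and odd $d$, by two binomial identities, one proved by double induction and one by Gosper's algorithm. An estimate for Bessel functions is then quoted from \cite{Kr}.

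We replace all of this by moving the path of integration to a vertical half-line, where the main term is Euler's integral for $\Gamma$. The device is classical: it is how the asymptotics of Bessel functions are obtained from Poisson's integral (see \cite[Appendix A]{SS} and \cite[Chapters VI and VII]{Watson}). Our observation is that it applies directly to the quantization integral. We also replace the induction in \cite{ZX} on the number of nonzero entries of $x$ by a choice of coordinates.

Section 2 fixes notation, and Section 3 contains the whole proof of Theorem \ref{th:main}. Section 4, on which that proof does not depend, proves Proposition \ref{pr:printed}.

\section{Preliminaries}

{\bf Notation.} Throughout,
$$
p:=\frac{d-3}2\ge0,\qquad s:=p+2=\frac{d+1}2,\qquad w(t):=t(1-t^2)^p,\qquad Z:=\sum_{k\ge2}k^{-s}.
$$

{\bf The sawtooth function.} Let $\Delta(t):=t-\lfloor t+1/2\rfloor$, so that $t-Q_\delta(t)=\delta\Delta(t/\delta)$. Away from its jumps $\Delta$ is odd. Its Fourier series
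\begin{equation}\label{eq:saw}
\Delta(t)=\sum_{k\ge1}\frac{(-1)^{k-1}}{\pi k}\sin(2\pi kt)
\end{equation}
converges in $L^2$ on every bounded interval.

{\bf The uniform measure.} Under $\nu$, the first coordinate $u_1$ of $u\in\MS^{d-1}$ has density $(I/d)(1-t^2)^p$ on $[-1,1]$. Indeed, the polar angle $\theta=\arccos u_1$ has density proportional to $(\sin\theta)^{d-2}$.

\section{Proof of Theorem \ref{th:main}}

We need one lemma.

\begin{lemma}\label{le:cauchy}
For $\lambda\ge d^2$,
$$
\int_0^1w(t)\sin(\lambda t)\,dt=-\frac{2^p\,\Gamma(p+1)}{\lambda^{p+1}}\Big(\cos\big(\lambda-\tfrac{p\pi}2\big)+\eta(\lambda)\Big),
\qquad|\eta(\lambda)|\le\frac{d^2}{7\lambda}.
$$
\end{lemma}

\begin{proof}
On the half-strip $0\le\re z\le1$, $\im z\ge0$ we have $\re(1-z^2)>0$ except at $z=1$. So, with principal powers, $w(z)e^{i\lambda z}$ is continuous there, holomorphic inside, and exponentially small as $\im z\to\infty$. By Cauchy's theorem,
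$$
\int_0^1w(t)e^{i\lambda t}\,dt=\int_0^\infty iw(iy)e^{-\lambda y}\,dy-ie^{i\lambda}\int_0^\infty w(1+iy)e^{-\lambda y}\,dy .
$$
Here $iw(iy)=-y(1+y^2)^p$ is real, and
$$
w(1+iy)=e^{-ip\pi/2}(2y)^pg(y),\qquad g(y):=(1+iy)(1+iy/2)^p .
$$
Taking imaginary parts gives
$$
\int_0^1w(t)\sin(\lambda t)\,dt=-2^p\re\Big(e^{i(\lambda-p\pi/2)}\int_0^\infty y^pg(y)e^{-\lambda y}\,dy\Big).
$$
Replacing $g$ by $1$ gives the main term. For the remainder, $|\log(1+iy)|\le y$ implies $|g(y)-1|\le e^{y+py/2}-1=e^{sy/2}-1$. Hence
$$
|\eta(\lambda)|\le\frac{\lambda^{p+1}}{\Gamma(p+1)}\int_0^\infty y^p(e^{sy/2}-1)e^{-\lambda y}\,dy=\Big(1-\frac s{2\lambda}\Big)^{-(p+1)}-1 .
$$
Since $(p+1)s/2<d^2/8$, Bernoulli's inequality bounds the right side by $d^2/(8\lambda-d^2)\le d^2/(7\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose orthonormal coordinates with $x=(r,0,\dots,0)$. By the frame identity and equidistribution,
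$$
\lim_{m\to\infty}E_\delta(x,\F_m)=d\,\delta\,\Big\|\int_{\MS^{d-1}}\Delta(Ru_1)\,u\,d\nu(u)\Big\|.
$$
For $j\ge2$ the $j$th coordinate of the integral vanishes, by the symmetry $u_j\mapsto-u_j$. Using the density of $u_1$ for the first coordinate, we get
\begin{equation}\label{eq:oned}
\lim_{m\to\infty}E_\delta(x,\F_m)=I\delta\,|A(R)|,\qquad A(R):=2\int_0^1\Delta(Rt)w(t)\,dt .
\end{equation}

Insert \eqref{eq:saw}, integrate term by term, and apply Lemma \ref{le:cauchy} with $\lambda=2\pi kR\ge\pi d^2/2$. This gives
\begin{equation}\label{eq:series}
A(R)=\frac{\Gamma(p+1)}{\pi^sR^{p+1}}\,T,\qquad
T:=\sum_{k\ge1}\frac{(-1)^k}{k^s}\Big(\cos\big(2\pi kR-\tfrac{p\pi}2\big)+\eta(2\pi kR)\Big),
\end{equation}
where $|\eta(2\pi kR)|\le2/(7\pi)<1/10$. Separating the first cosine from the rest,
\begin{equation}\label{eq:first}
\abs{T+\cos\big(2\pi R-\tfrac{p\pi}2\big)}\le\frac1{10}+\frac{11}{10}Z .
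\end{equation}

It remains to read off the constants. Put $c:=|\cos(2\pi R-p\pi/2)|$, so that $|T|\ge c-\frac1{10}-\frac{11}{10}Z$. By the definition of $\epsilon$, the angle $2\pi R-p\pi/2$ is congruent modulo $\pi$ to $2\pi\epsilon-3\pi/4$ for even $d$, and to $2\pi\epsilon-\pi/2$ for odd $d$.

In case (i), $c\ge\sqrt2/2$ and $Z\le\zeta(5/2)-1<0.35$. Thus $c/5>1/10$, and
$$
|T|\ge\tfrac45c-\tfrac54Z=M_1>0 .
$$
In case (ii), $c\ge\sqrt3/2$ and $Z\le\zeta(2)-1<0.65$. Thus $c/8>1/10$, and
$$
|T|\ge\tfrac78c-\tfrac87Z=M_2>0 .
$$
Finally $\delta/R^{p+1}=\delta^{(d+1)/2}/r^{(d-1)/2}$, and $\Gamma(p+1)/\pi^s$ equals
$$
\frac{\Gamma(n-\frac12)}{\pi^{n+1/2}}=\frac{(n-1)!\binom{2n-2}{n-1}}{2^{2n-2}\pi^n}\quad(d=2n),\qquad\qquad
\frac{(n-1)!}{\pi^{n+1}}\quad(d=2n+1).
$$
Both bounds now follow from \eqref{eq:oned} and \eqref{eq:series}.
\end{proof}

\begin{remark}\label{re:all}
Formulas \eqref{eq:oned}--\eqref{eq:first} hold for every $R\ge d^2/4$, whatever its fractional part, and they give $|T|\le\frac{11}{10}(1+Z)$. Together with the trivial bound $E_\delta\le d\delta/2$ for smaller $R$, this also proves Theorem \ref{th:upper} for $d>2$.
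\end{remark}

\section{Proof of Proposition \ref{pr:printed}}

\begin{proof}[Proof of {\rm (a)}]
The function $A$ is continuous for $R>0$, by dominated convergence. By \eqref{eq:oned}, it suffices to show that $A(K+t)$ has opposite signs at the two ends of the stated interval.

Let $d\ge4$. Up to a sign depending only on $d$, the cosine in \eqref{eq:first} is $\cos(2\pi t-\pi/4)$ if $d\equiv0\pmod4$ and $\cos(2\pi t)$ if $d\equiv3\pmod4$. At the two ends it takes opposite values of modulus at least $1/2$. The right side of \eqref{eq:first} is less than $1/2$, because $Z<0.35$. So $T$ changes sign, and hence so does $A$.

For $d=3$ and $0\le t\le1/2$, direct integration gives
$$
A(K+t)=\frac2{R^2}\int_0^{K+t}v\Delta(v)\,dv=\frac1{R^2}\Big(K\big(t^2-\tfrac1{12}\big)+\tfrac23t^3\Big).
$$
This is negative at $t=1/6$ and positive at $t=1/3$.
\end{proof}

\begin{proof}[Proof of {\rm (b)}]
From $\int_0^\pi(\sin\theta)^j\,d\theta=\sqrt\pi\,\Gamma(\frac{j+1}2)/\Gamma(\frac{j+2}2)$ we obtain
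$$
\rho_d:=\frac{I_0}I=\frac{2^{d-3}\pi^{d/2-1}}{\Gamma(d/2)} .
$$
In particular $\rho_5=16\pi/3$, $\rho_6=4\pi^2$, $\rho_{62}=1.78\ldots$ and $\rho_{64}=0.72\ldots$. Since $\log\rho_d$ is concave in $d$, we have $\rho_d>1.7$ for $5\le d\le62$ and $\rho_d<1$ for $d\ge64$. The latter is the second assertion.

Now let $d\le62$, let $R\ge d^2/4$, and let $\epsilon$ be the midpoint of its interval. The relevant constant $M\in\{M_1,M_2\}$ is then at least $\frac45-\frac54Z$. By Remark \ref{re:all}, the bound with $I_0$ would require
$$
\rho_d\big(\tfrac45-\tfrac54Z\big)\le|T|\le\tfrac{11}{10}(1+Z).
$$
For $d=5,6$ we have $Z\le\zeta(3)-1<0.21$, so the left side exceeds $8$ and the right side is below $1.4$. For $9\le d\le62$ we have $Z\le\zeta(5)-1<0.04$, so the left side exceeds $1.27$ and the right side is below $1.15$. In both cases the bound fails.
\end{proof}

\begin{remark}
The failure in (a) can be traced to the step after equation (22) of \cite{ZX}, where the phase $(2n+1)\pi/4$ is replaced by $3\pi/4$. These agree modulo $\pi$ only for odd $n$. Likewise the phase $\pi/2$ in equation (26) there is correct only for even $n$. The conclusion of \cite{ZX} that the order in Theorem \ref{th:upper} is sharp remains true for every $d>2$, by Theorem \ref{th:main}.
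\end{remark}

\begin{thebibliography}{9}

\bibitem{Benn48} W. R. Bennett, Spectra of quantized signals, Bell Syst. Tech. J. 27 (1948), 446--472.

\bibitem{JiWaWa07} D. Jimenez, L. Wang and Y. Wang, White noise hypothesis for uniform quantization errors, SIAM J. Math. Anal. 38 (2007), 2042--2056.

\bibitem{Kr} I. Krasikov, Some asymptotics for the Bessel functions with an explicit error term, arXiv:1107.2007 (2011).

\bibitem{SS} E. M. Stein and R. Shakarchi, Complex Analysis, Princeton University Press, 2003.

\bibitem{WX} Y. Wang and Z. Xu, The performance of PCM quantization under tight frame representations, SIAM J. Math. Anal. 44 (2012), 2802--2823.

\bibitem{Watson} G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

\bibitem{ZX} H. Zhou and Z. Xu, The lower bound of the PCM quantization error in high dimension, arXiv:1403.4311 (2014). All statements and equation numbers cited here refer to the arXiv text.

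\end{thebibliography}
\end{document}
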